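# Exact minimax risk and adaptive spline estimation in varying coefficient models with continuous predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with smoothly time-varying coefficients when the predictors are sampled from one continuous but rough path, such as a fractional Brownian motion, a Matérn process or a rescaled random walk. We determine the asymptotic minimax mean integrated squared error over Sobolev balls, including its constant, which is an explicit functional of the path. It is attained by smoothing splines with frequency-dependent smoothing parameters, and by a data-driven estimator that knows neither the smoothness of the coefficients nor the roughness of the predictors.

*MSC:* 62G08, 62G20, 62C20

*Keywords:* Time-varying coefficient model; Spline smoothing; Pinsker constant; Cointegration; Homogenization

## 1. Introduction

The varying coefficient models of Hastie and Tibshirani (1993) retain the form of a linear regression while letting its coefficients drift. When the drift is in time, one observes

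$$Y_i=X(t_i)\beta(t_i)+\sigma Z_i,\qquad t_i=i/n,\quad i=1,\dots,n, \tag{1.1}$$

with predictors $X(t_i)\in\mathbb R^{1\times p}$, a smooth function $\beta:[0,1]\to\mathbb R^p$, and noise $Z_i$. A natural estimator, see Hoover et al. (1998) and Eubank et al. (2004), is the smoothing spline $b^{n\lambda}$, which solves

$$\text{minimize}\quad \frac1n\sum_{i=1}^n|X(t_i)b(t_i)-Y_i|^2+\lambda^{2m}\|b^{(m)}\|^2. \tag{1.2}$$

One may also give each coefficient its own smoothing parameter.

Eggermont, Eubank and LaRiccia (2010) give the mean squared error rate $n^{-2m/(2m+1)}$ for this estimator. They point out that nearby predictors must differ if the coefficients are to be told apart, and they secure this by taking the $X(t_i)$ to be independent. They leave open whether the smoothing parameters can be chosen well from the data.

Predictors recorded over time are seldom independent. Often they lie on a continuous trajectory, so that every local design matrix is nearly of rank one. We ask how accurately $\beta$ can then be estimated, and whether a data-driven method can reach that accuracy. For $p\ge2$ and a path of Hurst index $H<m$, we show that the minimax risk over a Sobolev ball of order $m$ is asymptotic to

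$$C\,(\sigma^2/n)^{\frac{2m(m-H)}{2m^2+m-H}}, \tag{1.3}$$

and we compute $C$. We then construct one estimator that attains (1.3), constant included, for all $m$, all $H<m$ and all radii.

For independent predictors, rates of convergence are studied by Fan and Zhang (1999) and Klopp and Pensky (2015), among others. Exact constants in ordinary nonparametric regression go back to Pinsker (1980), Nussbaum (1985) and, for linear estimators, Speckman (1985). Their adaptive attainment goes back to Efromovich and Pinsker (1984). That theory uses a basis that diagonalizes the information, the smoothness constraint and the loss at once. In our problem the first two are far from commuting. Pathak et al. (2024) characterize the minimax risk of general problems of this kind, up to a constant factor, by an optimization over operators.

With random walks as predictors, (1.1) is the time-varying cointegration model of Park and Hahn (1999). The degeneracy of the local design matrix was found by Phillips et al. (2017), who derive limit distributions for kernel estimators; see also Li et al. (2020). For a *constant* slope in spatial regression, the role of the roughness of the predictor is studied by Bolin and Wallin (2024), Datta and Stein (2025) and Huang (2026). As in Datta and Stein, local differences carry the information in our problem. We know of no earlier exact asymptotic risk, or exactly adaptive estimator, for varying coefficients under such designs.

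Our main tool is a homogenization theorem for (1.2). The spline has two bandwidths, and on the larger one the information in the design is a fractional power of the smoothing parameter. Both the upper and the lower bound follow from this fact.

Section 2 contains the assumptions and results. Section 3 introduces the two bandwidths and the local problems. Section 4 derives the main theorem from two lemmas, which are proved in Section 5. Section 6 treats the choice of smoothing parameters, and Section 7 verifies the assumptions for random designs.

## 2. The problem, assumptions and main results

Consider (1.1) with $p\ge2$ and independent standard normal $Z_i$. The noise level $\sigma=\sigma_n$ is known and satisfies

$$cn^{-1/2}\le\sigma\le C. \tag{2.1}$$

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change between appearances. The design may depend on $n$. It consists of the values $X_n(t_i)$ of a continuous function $X_n:[-1,2]\to\mathbb R^{1\times p}$. We treat it as deterministic. For a random design independent of the noise, all risks are conditional on the design.

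Let $|\cdot|$ be the Euclidean norm, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the $L^2$ norm and inner product. For an integer $m\ge1$, put

$$\mathcal W(m,R)=\{\beta\in (W^{m,2}(0,1))^p:\ \|\beta\|^2+\|\beta^{(m)}\|^2\le R^2\},$$

$$\mathcal M_n(m,R)=\inf_{\hat\beta}\ \sup_{\beta\in\mathcal W(m,R)}\mathbb E\|\hat\beta-\beta\|^2,$$

where the infimum is over all estimators.

We measure roughness by generalized quadratic variations, as in Istas and Lang (1997). Fix $H>0$. A *filter* is a compactly supported finite signed measure $\psi$ that annihilates the polynomials of degree at most $\lfloor H\rfloor$. With $\hat\psi(\omega)=\int e^{i\omega v}\psi(dv)$, let

$$U_{\psi,\lambda}(t)=\lambda^{-H}\int X_n(t+\lambda v)\,\psi(dv),\qquad V(\psi)=\frac1{2\pi}\int_{\mathbb R}|\hat\psi(\omega)|^2|\omega|^{-2H-1}d\omega .$$

**Definition 1.** The design is *rough of order $H$*, with limit path $X$ and continuous positive semidefinite local covariance $\Sigma(t)$, if the following hold.

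(D1) $X_n\to X$ uniformly, and $\sup_{|t-t'|\le1/n}|X_n(t)-X_n(t')|=O(n^{-\alpha})$ for every $\alpha<\min(H,1)$.

(D2) For every filter $\psi$ and every $c>0$,
$$\frac1{|I|}\int_I\{U_{\psi,\lambda}(t)^TU_{\psi,\lambda}(t)-V(\psi)\Sigma(t)\}\,dt\to0,$$
uniformly over intervals $I\subset[0,1]$ and $n^{c-1}\le\lambda\le n^{-c}|I|$.

(D3) $X$ is not identically zero on $[0,1]$, and $\Sigma(t)+X(t)^TX(t)$ is positive definite for all $t\in[0,1]$.

**Proposition 1.** (a) Let $X_n=X$ be the sum of a process with $C^\infty$ paths and a continuous centered stationary Gaussian process. Suppose that the latter has a bounded spectral density matrix $F$, and that $2\pi|\omega|^{2H+1}F(\omega)$ tends to a real matrix $\Sigma$ as $|\omega|\to\infty$. Suppose that either $\Sigma$ is positive definite, or the first predictor is identically $1$ and the block of $\Sigma$ for the other predictors is positive definite. Then the design is almost surely rough of order $H$.

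(b) Let $e_i$, $i\in\mathbb Z$, be independent, identically distributed row vectors with mean zero, positive definite covariance $\Sigma$ and moments of all orders. Let $X_n(t)=n^{-1/2}\int_0^{nt}e_{\lceil v\rceil}dv$. Then suitable versions of the $X_n$ are almost surely rough of order $1/2$, and the limit path is a Brownian motion with covariance $\Sigma$.

Part (a) covers Matérn and Ornstein–Uhlenbeck processes. It also covers fractional Brownian motion and its integrals, as one sees by splitting the spectral representation at $|\omega|=1$.

For $m>H$, define

$$\vartheta=\frac Hm,\qquad\gamma=\frac m{m-H},\qquad y(\xi)=\frac\vartheta2+\Big(\frac{\vartheta^2}4+(1-\vartheta)\xi^{2m}\Big)^{1/2},$$

$$K_{m,H}=\frac1\pi\int_0^1\big\{2m\gamma\sin(\pi\vartheta)\,y(\xi)(1-y(\xi))\big\}^\gamma d\xi. \tag{2.2}$$

Let $\Sigma_\perp(t)$ be the restriction of the quadratic form $\Sigma(t)$ to the hyperplane $\{e:X(t)e=0\}$, and put

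$$\mathcal I=\int_0^1|X(t)|^{2\gamma-2}\operatorname{tr}\{\Sigma_\perp(t)^{-\gamma}\}\,dt. \tag{2.3}$$

The integrand is read as zero where $X(t)=0$. By (D3), $0<\mathcal I<\infty$.

**Theorem 1** (Exact minimax risk). *Let the design be rough of order $H$, let $m>H$ and $R>0$, and assume (2.1). Then*

$$\mathcal M_n(m,R)=(1+o(1))\,\frac{2m\gamma+1}{2m(\gamma-1)+1}\,R^2\Big(\frac{K_{m,H}\,\mathcal I\,\sigma^2}{nR^2}\Big)^{\frac{2m}{2m\gamma+1}}. \tag{2.4}$$

*The same holds for the minimax risk among linear estimators.*

The exponent is that of (1.3), and it tends to zero as $H\uparrow m$. Some such restriction on $H$ is necessary. For a design as in Proposition 1(a) with $H>m$, the function $(X_2,-X_1,0,\dots,0)^T$, formed from the first two predictors, lies in $(W^{m,2})^p$ and produces no signal. Hence no consistent estimator exists. We do not treat $H=m$. At the other end, formally setting $\vartheta=0$, $\gamma=1$ and deleting the factor $2m\sin(\pi\vartheta)$ turns (2.4) into Pinsker's formula.

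**Corollary 1** (Time-varying cointegration). *Let $Y_i=(e_1+\dots+e_i)\beta(i/n)+\sigma_0Z_i$, with the $e_i$ as in Proposition 1(b) and independent of the noise. Then*

$$n^{4m(2m-1)/(4m^2+2m-1)}\mathcal M_n(m,R)$$

*converges in distribution. The limit is the expression in (2.4) with $H=1/2$, with $\sigma_0^2$ in place of $\sigma^2/n$, and with $X$ a Brownian motion $\mathbb B$ of covariance $\Sigma$.*

This follows on dividing the data by $\sqrt n$. For example, if $m=1$ and $\Sigma$ is the identity, then

$$n^{4/5}\mathcal M_n(1,R)\ \Rightarrow\ \tfrac53R^{6/5}\Big(K_{1,1/2}\,(p-1)\,\sigma_0^2\int_0^1|\mathbb B(t)|^2dt\Big)^{2/5},\qquad K_{1,1/2}\approx0.201 .$$

We next turn to the ordinary spline. Call a sequence $\lambda=\lambda_n$ *admissible* if $n^{c-1}\le\lambda^m\le n^{-c}$ for some $c>0$ and all large $n$.

**Theorem 2** (The ordinary spline). *Under the conditions of Theorem 1, for admissible $\lambda$,*

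$$\sup_{\beta\in\mathcal W(m,R)}\|\mathbb Eb^{n\lambda}-\beta\|^2\asymp\lambda^{2(m-H)},\qquad \mathbb E\|b^{n\lambda}-\mathbb Eb^{n\lambda}\|^2=O\Big(\frac{\sigma^2}{n\lambda^{2H+1-H/m}}\Big).$$

Thus $\lambda\asymp(\sigma^2/n)^{1/(2m+1-H/m)}$ gives the minimax rate, while the customary order $(\sigma^2/n)^{1/(2m+1)}$ loses a power of $n$. A similar need for undersmoothing arises for partial splines (Rice, 1986). The right amount of smoothing can nevertheless be found from the data.

**Theorem 3** (Adaptation). *Assume (2.1). The procedures below use only the $Y_i$, the $X_n(t_i)$ and $\sigma$. The conclusions hold for every design that is rough of some order $H$, every integer $m>H$ and every $R>0$.*

*(a) Let $b^1,\dots,b^D$ be linear estimators, with $D=n^{o(1)}$. There is a randomized rule that selects an index $\hat l$ and returns $\hat\beta=b^{\hat l}(Y')$, where $Y'$ is $Y$ plus independent noise of standard deviation $\sigma/\log n$, such that*

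$$(\mathbb E\|\hat\beta-\beta\|^2)^{1/2}\le\Big(1+\frac1{\log n}\Big)\min_l\,(\mathbb E\|b^l(Y)-\beta\|^2)^{1/2}+n^{-c}\mathcal M_n(m,R)^{1/2}$$

*for some $c>0$, all large $n$ and all $\beta\in\mathcal W(m,R)$.*

*(b) There is a single estimator $\hat\beta$ with*

$$\sup_{\beta\in\mathcal W(m,R)}\mathbb E\|\hat\beta-\beta\|^2=(1+o(1))\,\mathcal M_n(m,R).$$

Part (a) applies in particular to splines with a separate smoothing parameter for each coefficient, each ranging over a geometric grid of ratio $1+1/\log n$ in $[1/n,1]$.

## 3. The setting

We first record some facts about penalized least squares. A quadratic form and its bilinear form are denoted by the same letter. Write $\|Xb\|_n^2=n^{-1}\sum_i|X_n(t_i)b(t_i)|^2$. Let $P$ be a nonnegative quadratic penalty such that $Q(b)=\|Xb\|_n^2+P(b)$ is the square of a Hilbert norm. The penalized estimator $\hat b$ satisfies $Q(\hat b,g)=n^{-1}\sum_iY_iX_n(t_i)g(t_i)$ for all $g$. Hence

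$$\mathbb E\,Q(\hat b-\beta,g)=-P(\beta,g),\qquad \operatorname{Var}Q(\hat b,g)=\frac{\sigma^2}n\|Xg\|_n^2. \tag{3.1}$$

Taking for $g$ first the bias, and then the representer of a linear functional $\ell$, gives

$$Q(\mathbb E\hat b-\beta)\le P(\beta),\qquad\operatorname{Var}\ell(\hat b)\le\frac{\sigma^2}n\sup_{b\ne0}\frac{\ell(b)^2}{Q(b)}. \tag{3.2}$$

To see what to expect, consider informally an intercept $b_1$ and one rough predictor with a slowly varying slope $b_2$. At frequency $\omega$, the intercept cancels part of the signal of the slope. The remaining signal and the penalty on $b_1$ together make up a fraction $\lambda^{2m}\omega^{2m}/(1+\lambda^{2m}\omega^{2m})$ of the original energy. The substitution $z=\tau\omega^{2m}$ gives

$$\frac1{2\pi}\int_{\mathbb R}\frac{\tau\omega^{2m}}{1+\tau\omega^{2m}}\,|\omega|^{-2H-1}d\omega=c_0\tau^\vartheta,\qquad c_0=\frac1{2m\sin(\pi\vartheta)}. \tag{3.3}$$

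So the slope should be governed by a form comparable to $\lambda^{2H}\|b_2\|^2+\lambda^{2m}\|b_2^{(m)}\|^2$. The bandwidth of this form is

$$h=\lambda^{1-\vartheta}, \tag{3.4}$$

which is much larger than $\lambda$. We now set up the rigorous version.

Let $\lambda$ be admissible, and fix $L>0$. Split $(0,1]$ at design points into $\lfloor1/(Lh)\rfloor$ *blocks* $J=(t_J,t_J+Lh_J]$ whose numbers of design points differ by at most one. Since $h\to0$ and $nh\to\infty$, we have $h_J/h\to1$ uniformly. Put

$$\varepsilon_J=\frac\lambda{h_J},\qquad\eta_J^2=\frac{\sigma^2}{nh_J\varepsilon_J^{2m}},\qquad\eta^2=\frac{\sigma^2}{nh\lambda^{2H}}.$$

Then $\varepsilon_J^m/\lambda^H\to1$ and $\eta_J/\eta\to1$, uniformly in $J$.

Identify a function $b$ on $J$ with $u(s)=b(t_J+h_Js)$ on $[0,L]$, and define

$$A_J(u)=\frac1{nh_J\varepsilon_J^{2m}}\sum_{t_i\in J}|X_n(t_i)b(t_i)|^2,\qquad S(u)=\|u^{(m)}\|^2.$$

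Norms of rescaled functions are taken over $(0,L)$. Thus

$$\int_J|b|^2=h_J\|u\|^2,\qquad\int_J|b^{(m)}|^2=h_J^{1-2m}S(u). \tag{3.5}$$

The Fisher information form of the block is $\eta_J^{-2}A_J$. Problem (1.2) on $J$, with $\tau\lambda^{2m}$ in place of $\lambda^{2m}$, has quadratic part proportional to $A_J+\tau S$.

We use two spaces $\mathcal H$ on $[0,L]$. The *free* space is $(W^{m,2})^p$. The *clamped* space consists of its members whose derivatives of order less than $m$ vanish at both ends. In either case there is an orthonormal basis $\phi_1,\phi_2,\dots$ of $L^2(0,L)$ with $S(\phi_k,f)=\xi_k^{2m}\langle\phi_k,f\rangle$ for all scalar $f$ in the space, where $0\le\xi_1\le\xi_2\le\cdots$. The numbers $L\xi_k$ do not depend on $L$, and $L\xi_k/(\pi k)\to1$ as $k\to\infty$; see, e.g., Naimark (1967). Therefore, for continuous $f$,

$$\frac1L\sum_{\xi_k<1}f(\xi_k)\to\frac1\pi\int_0^1f(\xi)\,d\xi,\qquad L\to\infty. \tag{3.6}$$

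If $X(t)\ne0$, let $a_1(t)\le\dots\le a_{p-1}(t)$ be the eigenvalues of $c_0|X(t)|^{-2\vartheta}\Sigma_\perp(t)$, and put $a_p(t)=\infty$. An orthonormal basis $e_1,\dots,e_p$ of $\mathbb R^p$ is *adapted at $t$* if its first $p-1$ members are corresponding eigenvectors. If $X(t)=0$, put all $a_j(t)=\infty$ and call every orthonormal basis adapted. By (D3), the functions $1/a_j$ are continuous on $[0,1]$, and

$$\mathcal A:=\int_0^1\sum_ja_j(t)^{-\gamma}dt=c_0^{-\gamma}\,\mathcal I.$$

For each block choose a basis adapted at $t_J$. For $\iota=(j,k)$ put

$$\phi_\iota=\phi_ke_j,\qquad\rho_\iota(\tau)=\frac1{a_j(t_J)\,\tau^\vartheta+\xi_k^{2m}\,\tau}, \tag{3.7}$$

with $\rho_\iota=0$ if $a_j(t_J)=\infty$. The dependence on $J$ is suppressed.

## 4. The proof of Theorem 1

The proof rests on two lemmas, established in Section 5. In both, $L$ is fixed, $\lambda$ is admissible, and $\mathcal H$ is either of the two spaces.

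**Lemma 1.** *There is a constant $C$ such that $\|u\|^2\le C\{A_J(u)+S(u)\}$ for all large $n$, all blocks $J$ and all $u\in\mathcal H$.*

For $\tau>0$ we may therefore define the Green operator $G_\tau:(L^2)^p\to\mathcal H$ by

$$(A_J+\tau S)(G_\tau\phi,u)=\langle\phi,u\rangle\qquad\text{for all }u\in\mathcal H.$$

**Lemma 2.** *Fix indices $\iota\ne\iota'$, and let $g=G_\tau\phi_\iota$ and $\tilde g=G_{\tilde\tau}\phi_{\iota'}$. Uniformly in $J$, and in $\tau,\tilde\tau$ in compact subsets of $(0,\infty)$,*

$$\langle\phi_\iota,g\rangle=\rho_\iota(\tau)+o(1),\qquad S(g)=-\rho_\iota'(\tau)+o(1),\qquad A_J(g)=(\tau\rho_\iota(\tau))'+o(1),$$

*while $\langle\phi_{\iota'},g\rangle$, $S(g,\tilde g)$ and $A_J(g,\tilde g)$ tend to zero.*

We prepare the proof with some calculus. With $z=a_j(t_J)\tau^{\vartheta-1}$, formula (3.7) gives

$$\tau\rho_\iota=\frac1{z+\xi_k^{2m}},\qquad-\tau^2\rho_\iota'=\frac{\vartheta z+\xi_k^{2m}}{(z+\xi_k^{2m})^2},\qquad\tau(\tau\rho_\iota)'=\frac{(1-\vartheta)z}{(z+\xi_k^{2m})^2}. \tag{4.1}$$

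The middle expression decreases in $z$, and so is nondecreasing in $\tau$.

On $[0,1]$, the function $y$ increases from $\vartheta$ to $1$ and satisfies $y^2=\vartheta y+(1-\vartheta)\xi^{2m}$. Put

$$q(\xi)=y(\xi)-\xi^{2m}=\gamma\,y(\xi)(1-y(\xi)).$$

For $\xi_k<1$, let $y_k=y(\xi_k)$ and $\tau_\iota^*=(a_j(t_J)/q(\xi_k))^\gamma$. These numbers may be infinite, but they are bounded away from zero. When $\tau^*_\iota$ is finite, $\tau=\tau_\iota^*$ means $z=q(\xi_k)$, and the three expressions in (4.1) then equal

$$1/y_k,\qquad1,\qquad(1-y_k)/y_k. \tag{4.2}$$

Define

$$E_1=\frac{\mathcal A}\pi\int_0^1q^\gamma\,d\xi=K_{m,H}\,\mathcal I,\qquad E_2=\frac{\mathcal A}\pi\int_0^1q^\gamma\,\frac{1-y}y\,d\xi .$$

Let $E_{1,L}$ and $E_{2,L}$ be the same quantities with $\pi^{-1}\int_0^1$ replaced by the sum in (3.6). They tend to $E_1$ and $E_2$ as $L\to\infty$. By convergence of Riemann sums, as $n\to\infty$,

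$$\sum_Jh_J\sum_{\iota:\,\xi_k<1}\frac1{\tau_\iota^*}\to E_{1,L},\qquad\sum_Jh_J\sum_{\iota:\,\xi_k<1}\frac{1-y_k}{y_k\tau_\iota^*}\to E_{2,L}. \tag{4.3}$$

To relate $E_2$ to $E_1$, let $f=y^{\gamma-1}(1-y)^{\gamma+1}$. We have

$$\xi\frac{dy}{d\xi}=\frac{2m\,y(y-\vartheta)}{2y-\vartheta},\qquad\frac{df}{dy}=-\gamma y^{\gamma-2}(1-y)^\gamma(2y-\vartheta),$$

and $\gamma(y-\vartheta)=y-(\gamma-1)(1-y)$. Integration by parts yields

$$\int_0^1f\,d\xi=-\int_0^1\xi\frac{df}{d\xi}\,d\xi=2m\int_0^1\{y(1-y)\}^\gamma d\xi-2m(\gamma-1)\int_0^1f\,d\xi.$$

Hence

$$E_2=\frac{2m}{2m(\gamma-1)+1}\,E_1. \tag{4.4}$$

**Proof of Theorem 1.** Take

$$h=\Big(\frac{E_1\sigma^2}{nR^2}\Big)^{1/(2m\gamma+1)},\qquad\lambda=h^\gamma,\qquad\text{so that}\quad R^2h^{2m}=\eta^2E_1. \tag{4.5}$$

By (2.1), $h\le n^{-c}$ and $\lambda^{2m}\asymp\sigma^2/(nh)\ge c/(n^2h)$, so $\lambda$ is admissible. This is the only use of (2.1) in the proof. By (4.4), the claim is that $\mathcal M_n/\eta^2\to E_1+E_2$.

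*The upper bound.* Use the free space. Fix $T>0$, and for $\xi_k<1$ let $\tau_\iota=\min(\tau_\iota^*,T)$ and $g_\iota=G_{\tau_\iota}\phi_\iota$. Let $\hat u_\tau$ be the rescaled smoothing spline computed from the data in $J$ with penalty weight $\tau\lambda^{2m}$. Estimate the rescaled coefficient function $u$ on $J$ by

$$\hat u=\sum_{\iota:\,\xi_k<1}\langle\phi_\iota,\hat u_{\tau_\iota}\rangle\,\phi_\iota. \tag{4.6}$$

Thus each frequency and direction is read from its own spline. This choice is suggested by the minimaxity of splines for a single linear functional (Li, 1982). By (3.1), the coefficient of $\phi_\iota$ has bias $-\tau_\iota S(g_\iota,u)$ and variance $\eta_J^2A_J(g_\iota)$.

Put $f_\iota=\tau_\iota g_\iota$ for $\xi_k<1$ and $f_\iota=\xi_k^{-2m}\phi_\iota$ for $\xi_k\ge1$. Then

$$\|\mathbb E\hat u-u\|^2=\sum_\iota S(f_\iota,u)^2.$$

This is at most $S(u)$ times the operator norm of the Gram matrix $(S(f_\iota,f_{\iota'}))$. We bound the three parts of that matrix, uniformly in $J$.

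- The finite part with both frequencies below $1$ has norm at most $1+o(1)$, by Lemma 2, (4.2) and the monotonicity in (4.1).
- The part with both frequencies at least $1$ is diagonal, with entries $\xi_k^{-2m}\le1$.
- The mixed part has finitely many rows, with entries $\tau_\iota\langle g_\iota,\phi_{\iota'}\rangle$. Each entry tends to zero by Lemma 2. Moreover, $\sum_{\xi_{k'}>M}\langle g_\iota,\phi_{\iota'}\rangle^2\le M^{-2m}S(g_\iota)\le CM^{-2m}$ for every $M$. So this part tends to zero in Hilbert–Schmidt norm.

Hence $\|\mathbb E\hat u-u\|^2\le(1+o(1))S(u)$. By (3.5), the integrated squared bias over $[0,1]$ is at most $(1+o(1))h^{2m}R^2=(1+o(1))\eta^2E_1$.

For the variance, (4.2) gives $(\tau\rho_\iota)'=(1-y_k)/(y_k\tau_\iota^*)$ when $\tau_\iota=\tau_\iota^*$. When $\tau_\iota=T<\tau_\iota^*$, we have $z\ge q(\xi_k)$, and (4.1) gives $(\tau\rho_\iota)'\le1/(Tq(\xi_k))$. By Lemma 2 and (4.3), the integrated variance is

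$$\sum_Jh_J\eta_J^2\sum_\iota A_J(g_\iota)\le\eta^2\{E_{2,L}+C_L/T+o(1)\},$$

where $C_L$ does not depend on $T$. Let $n$, then $T$, then $L$ tend to infinity. This shows that the linear minimax risk is at most $(E_1+E_2+o(1))\eta^2$.

*The lower bound.* We use a Gaussian prior that is independent across blocks, in the manner of Pinsker (1980) and Golubev and Nussbaum (1990). Use the clamped space. Fix $\theta\in(0,1)$, then $L$ so large that $\theta^2E_{1,L}<E_1$, and then $T$. Call $\iota$ *active* on $J$ if $\xi_k<1$ and $\tau_\iota^*\le T$. For active $\iota$, write $\tau_\iota=\tau_\iota^*$ and $g_\iota=G_{\tau_\iota}\phi_\iota$. On $J$, let

$$u_J=\theta\,\eta_J\sum_{\iota\text{ active}}\zeta_{J\iota}\,\tau_\iota^{1/2}g_\iota,$$

with independent standard normal $\zeta_{J\iota}$. The pieces are clamped, so they join to a random $\beta\in(W^{m,2}(0,1))^p$.

By Lemma 2 and (4.2), the posterior precision matrix of $(\zeta_{J\iota})_\iota$ is

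$$\mathrm{Id}+\theta^2\big((\tau_\iota\tau_{\iota'})^{1/2}A_J(g_\iota,g_{\iota'})\big)=\operatorname{diag}\Big(1+\theta^2\frac{1-y_k}{y_k}\Big)+o(1).$$

The displayed diagonal entries lie between $1$ and $1/y_k$. The vector $(\langle u_J,\phi_\iota\rangle)_\iota$, over active $\iota$, is obtained from $(\zeta_{J\iota})_\iota$ by the matrix $\theta\eta_J\{\operatorname{diag}(\tau_\iota^{-1/2}y_k^{-1})+o(1)\}$. So its entries have posterior variances at least $\theta^2\eta_J^2\{1/(\tau_\iota y_k)+o(1)\}$.

Now $1/y_k=1+(1-y_k)/y_k$, and an inactive index with $\xi_k<1$ has $1/(\tau_\iota^*y_k)\le1/(T\vartheta)$. By Bessel's inequality, (3.5) and (4.3), the Bayes risk is at least

$$\theta^2\eta^2\{E_{1,L}+E_{2,L}-C_L/T+o(1)\}. \tag{4.7}$$

It remains to confine the prior to $\mathcal W(m,R)$. Since $\tau_\iota S(g_\iota)=1/\tau_\iota+o(1)$, we get from (3.5), (4.3) and (4.5) that

$$\limsup\mathbb E\|\beta^{(m)}\|^2\le\theta^2R^2E_{1,L}/E_1<R^2.$$

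The norms $\|g_\iota\|$ are bounded, by Lemma 1. So both $\|\beta^{(m)}\|^2$ and $\eta^{-2}\|\beta\|^2$ are sums of $O(1/h)$ independent terms with second moments $O(h^2)$. It follows that $\mathbb E\|\beta\|^4=O(\eta^4)$. By Chebyshev's inequality, for some constant $M$ the set

$$\mathcal W'=\mathcal W(m,R)\cap\{\|\beta\|\le M\eta\}$$

has prior probability tending to one.

Projecting an estimator onto the $L^2$ ball of radius $M\eta$ does not increase its risk on $\mathcal W'$. After this projection, the complement of $\mathcal W'$ contributes $o(\eta^2)$ to its average risk, by Cauchy–Schwarz. So $\mathcal M_n$ is at least (4.7). Let $n$, $T$ and $L$ tend to infinity in turn, and then let $\theta\uparrow1$. $\square$

## 5. Homogenization

In this section we prove Lemmas 1 and 2. We first replace sums by integrals. Let $x_J(s)=X_n(t_J+h_Js)$.

**Lemma 3.** *Uniformly in $J$ and $u$,* $\ \big|A_J(u)^{1/2}-\varepsilon_J^{-m}\|x_Ju\|\big|\le o(1)\,\|u\|_{W^{m,2}}$.

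**Proof.** The quantity $\varepsilon_J^mA_J(u)^{1/2}$ is the norm of the step function that samples $x_Ju$ at the right ends of cells of length $1/(nh_J)$. By (D1), that function is within $C\{n^{-\alpha}+(nh)^{-1}\}\|u\|_{W^{1,2}}$ of $x_Ju$ in $L^2$. Admissibility gives $h\lambda^H\ge h^m\lambda^H=\lambda^m\ge n^{c-1}$, and also $\lambda^H\ge n^{-(1-c)H/m}$. Since $H/m\le\min(H,1)$, we may take $\alpha>(1-c)H/m$. Both terms in braces are then $o(\lambda^H)$. $\square$

Next we express (3.3) through compactly supported filters, in two ways. A *kernel* is a real $\kappa\in C_c^\infty$ with integral one whose moments of orders $1,\dots,m-1$ vanish. Let $\delta_v$ denote the point mass at $v$.

**Lemma 4.** *For $\tau>0$,*

$$c_0\tau^\vartheta=\sup_\chi V(\chi^{(m)})=\inf_\kappa\{V(\delta_0-\kappa)+\tau V(\kappa^{(m)})\}.$$

*The supremum is over real $\chi\in C_c^\infty$ with $|\hat\chi(\omega)|^2(\omega^{2m}+1/\tau)\le1$ for all $\omega$. The infimum is over kernels.*

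**Proof.** Optimizing the integrands at each $\omega$ gives $\hat\chi=(\omega^{2m}+1/\tau)^{-1/2}$ and $\hat\kappa=(1+\tau\omega^{2m})^{-1}$. In both cases the value is (3.3). Multiply these transforms by smooth, even, compactly supported cutoffs with values in $[0,1]$, equal to one on $[-M,M]$. This gives Schwartz functions that satisfy the constraints, and their values tend to (3.3) as $M\to\infty$.

Both functionals are continuous in the Schwartz topology on the respective constraint sets. For the second one, use $|1-\hat\kappa(\omega)|\le|\omega|^m\sup|\hat\kappa^{(m)}|$. Finally, $C_c^\infty$ is dense in the Schwartz space. After approximation, the constraints are restored by a factor tending to one for $\chi$, and by a vanishing correction of finitely many moments for $\kappa$. $\square$

Now take any sequence of blocks $J_n$, possibly along a subsequence of $n$, with $t_{J_n}\to t$. Write $A_n,x_n,\varepsilon$ for $A_{J_n},x_{J_n},\varepsilon_{J_n}$, and put $x=X(t)$ and $\Sigma=\Sigma(t)$. Then $\varepsilon\to0$, and $x_n\to x$ uniformly on $[-1,L+1]$. For a filter $\psi$, let

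$$D_\psi f(s)=\varepsilon^{-m}\int f(s+\varepsilon v)\,\psi(dv).$$

By (D2), $\int_I(D_\psi x_n)^TD_\psi x_n\to|I|V(\psi)\Sigma$ for every interval $I\subset[0,L]$. In particular, $D_\psi x_n$ is bounded in $L^2(0,L)$. If $u_n\to u$ uniformly and $u$ is continuous, then approximating $u$ by step functions gives

$$\int_I|(D_\psi x_n)u_n|^2\to V(\psi)\int_Iu^T\Sigma u. \tag{5.1}$$

For a kernel $\kappa$, let $\bar x_n(s)=\int x_n(s+\varepsilon v)\kappa(v)\,dv$. Then

$$x_n-\bar x_n=\varepsilon^mD_{\delta_0-\kappa}x_n,\qquad\bar x_n^{(m)}=(-1)^mD_{\kappa^{(m)}}x_n. \tag{5.2}$$

So $\bar x_n$ is bounded in $W^{m,2}(0,L)$ and tends uniformly to $x$. By compact embedding,

$$\bar x_n\to x\quad\text{in }C^{m-1}[0,L]. \tag{5.3}$$

If $x\ne0$, let $\mathcal H_x=\{u\in\mathcal H:xu\equiv0\}$, and on this space define

$$\mathcal E_\tau(u)=\tau S(u)+c_0\Big(\frac\tau{|x|^2}\Big)^\vartheta\int_0^Lu^T\Sigma u.$$

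If $x=0$, let $\mathcal H_x=\{0\}$ and $\mathcal E_\tau(0)=0$. The next lemma says that $A_n+\tau S$ converges to $\mathcal E_\tau$ in the sense of $\Gamma$-convergence (Dal Maso, 1993).

**Lemma 5.** *Let $\tau>0$.*

*(a) Suppose that $u_n$ is bounded in $\mathcal H$, that $A_n(u_n)$ is bounded, and that $u_n\to u$ uniformly. Then $u\in\mathcal H_x$ and $\liminf(A_n+\tau S)(u_n)\ge\mathcal E_\tau(u)$.*

*(b) For $u\in\mathcal H_x$ and $\delta>0$, there are $u_n\in\mathcal H$, tending uniformly to $u$, with $\limsup(A_n+\tau S)(u_n)\le\mathcal E_\tau(u)+\delta$.*

**Proof.** (a) The $u_n$ converge weakly in $\mathcal H$, so $u\in\mathcal H$. By Lemma 3, $\|x_nu_n\|=O(\varepsilon^m)$, so $xu\equiv0$.

Fix $\tau_1>0$, a function $\chi$ satisfying the constraint of Lemma 4 for $\tau_1$, and a closed interval $I\subset(0,L)$. Put $\psi=\chi^{(m)}$. Let $f_1=\varepsilon^{-m}x_nu_n$ and $f_2=xu_n^{(m)}$ on $[0,L]$, both extended by zero. For large $n$ and $s\in I$, integration by parts gives

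$$D_\psi\{(x_n-x)u_n\}(s)=\int f_1(s+\varepsilon v)\chi^{(m)}(v)\,dv-(-1)^m\int f_2(s+\varepsilon v)\chi(v)\,dv .$$

The Fourier transform of the right side has modulus at most

$$|\hat\chi(\varepsilon\omega)|\,\big(|\varepsilon\omega|^m|\hat f_1|+|\hat f_2|\big)\le\big(|\hat f_1|^2+\tau_1|\hat f_2|^2\big)^{1/2}.$$

By Plancherel's theorem,

$$\int_I|D_\psi\{(x_n-x)u_n\}|^2\le\varepsilon^{-2m}\|x_nu_n\|^2+\tau_1\|xu_n^{(m)}\|^2. \tag{5.4}$$

We claim that

$$D_\psi\{(x_n-x)u_n\}-(D_\psi x_n)u_n\to0\quad\text{in }L^2(I). \tag{5.5}$$

At $s$, this difference equals

$$\varepsilon^{-m}\int\{x_n(s+\varepsilon v)-x\}\{u_n(s+\varepsilon v)-u_n(s)\}\,\chi^{(m)}(v)\,dv.$$

Choose any kernel and split $x_n-x=(x_n-\bar x_n)+(\bar x_n-x)$. On the support of $\chi$ we have $|u_n(s+\varepsilon v)-u_n(s)|\le C\varepsilon^{1/2}$. So by (5.2), the first part contributes $O(\varepsilon^{1/2})$ in $L^2(I)$.

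The second part contributes $(-1)^m\int F_s^{(m)}(s+\varepsilon v)\chi(v)\,dv$, where $F_s(r)=\{\bar x_n(r)-x\}\{u_n(r)-u_n(s)\}$. By Leibniz's rule and (5.3), uniformly for $|r-s|\le C\varepsilon$,

$$|F_s^{(m)}(r)|\le C\varepsilon^{1/2}|\bar x_n^{(m)}(r)|+o(1)\sum_{i=1}^m|u_n^{(i)}(r)|.$$

The right side tends to zero in $L^2(0,L)$, and Minkowski's inequality proves (5.5).

Combine (5.1), (5.4), (5.5) and Lemma 3. Then take the supremum over $\chi$ and $I$. The result is

$$\liminf\{A_n(u_n)+\tau_1\|xu_n^{(m)}\|^2\}\ge c_0\tau_1^\vartheta\int_0^Lu^T\Sigma u. \tag{5.6}$$

If $x=0$, let $\tau_1\to\infty$. Then $u^T\Sigma u\equiv0$, so $u=0$ by (D3), and the assertion follows.

If $x\ne0$, let $\Pi_x$ be the orthogonal projection onto $\{e:xe=0\}$. Then $S(u_n)=S(\Pi_xu_n)+|x|^{-2}\|xu_n^{(m)}\|^2$. Weak lower semicontinuity gives $\liminf S(\Pi_xu_n)\ge S(u)$. Now use (5.6) with $\tau_1=\tau/|x|^2$.

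(b) If $x=0$, take $u_n=0$. Otherwise choose a kernel $\kappa$, and for large $n$ put

$$u_n=u-x^Tf_n,\qquad f_n=\frac{\bar x_nu}{\bar x_nx^T}.$$

The function $u_n$ is clamped if $u$ is, and $\bar x_nu_n\equiv0$.

By (5.3), the numerator $\bar x_nu=(\bar x_n-x)u$ tends to zero in $C^{m-1}$, and its $m$-th derivative is $\bar x_n^{(m)}u+o(1)$ in $L^2$. The reciprocal of the denominator is bounded in $W^{m,2}$ and tends uniformly to $|x|^{-2}$. Hence $u_n\to u$ uniformly, $u_n$ is bounded in $\mathcal H$, and

$$f_n^{(m)}=|x|^{-2}\,\bar x_n^{(m)}u+o(1)\quad\text{in }L^2.$$

Since $xu^{(m)}=0$, we have $S(u_n)=S(u)+|x|^2\|f_n^{(m)}\|^2$. Also $\varepsilon^{-m}x_nu_n=(D_{\delta_0-\kappa}x_n)u_n$. By (5.1), (5.2) and Lemma 3,

$$(A_n+\tau S)(u_n)\to\tau S(u)+\Big\{V(\delta_0-\kappa)+\frac\tau{|x|^2}V(\kappa^{(m)})\Big\}\int_0^Lu^T\Sigma u.$$

Lemma 4 provides a suitable $\kappa$. $\square$

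**Proof of Lemma 1.** Suppose not. Then along a subsequence there are blocks $J_n$ and functions $u_n$ with $\|u_n\|=1$ and $A_n(u_n)+S(u_n)\to0$. Along a further subsequence, $t_{J_n}$ converges and $u_n\to u$ uniformly. By Lemma 5(a), $u\in\mathcal H_x$ and $\mathcal E_1(u)=0$. By (D3) this forces $u=0$, which contradicts $\|u\|=1$. $\square$

**Proof of Lemma 2.** By compactness, it suffices to consider sequences of blocks along which $t_{J_n}\to t$ and the chosen bases converge. The limit basis is adapted at $t$, and $1/a_j(t_{J_n})\to1/a_j(t)$.

For fixed $\phi$,

$$\langle\phi,G_\tau\phi\rangle=\max_{u\in\mathcal H}\{2\langle\phi,u\rangle-(A_n+\tau S)(u)\}\ \to\ \max_{u\in\mathcal H_x}\{2\langle\phi,u\rangle-\mathcal E_\tau(u)\}.$$

Indeed, by Lemma 1 the maximizers are bounded in $\mathcal H$ and have bounded $A_n$, so Lemma 5(a) bounds the upper limit. Lemma 5(b) bounds the lower limit.

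The form $\mathcal E_\tau$ is diagonal in the basis $\phi_ke_j$, with entries $a_j(t)\tau^\vartheta+\xi_k^{2m}\tau$. The operators $G_\tau$ are bounded on $L^2$ uniformly in $n$. So by polarization, the function $r(\tau)=\langle\phi_{\iota'},G_\tau\phi_\iota\rangle$ satisfies

$$r(\tau)-\mathbf 1\{\iota=\iota'\}\,\rho_\iota(\tau)\to0 \tag{5.7}$$

for every $\tau>0$ and any two indices, equal or not.

By Lemma 1 and the Lax–Milgram theorem, $r$ extends holomorphically to $\operatorname{Re}\tau>0$, where $|r(\tau)|\le C/\min(1,\operatorname{Re}\tau)$. The functions $\rho_\iota$ are also holomorphic and locally uniformly bounded there. By Vitali's theorem, (5.7) holds locally uniformly, and so does its derivative.

Finally, the definitions of $g$ and $\tilde g$ give

$$A_n(g,\tilde g)+\tau S(g,\tilde g)=r(\tilde\tau),\qquad A_n(g,\tilde g)+\tilde\tau S(g,\tilde g)=r(\tau).$$

Therefore

$$S(g,\tilde g)=-\frac{r(\tau)-r(\tilde\tau)}{\tau-\tilde\tau},\qquad A_n(g,\tilde g)=r(\tilde\tau)-\tau S(g,\tilde g).$$

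By continuity, the quotient is read as $r'(\tau)$ when $\tau=\tilde\tau$. These identities also hold for $\iota=\iota'$. All the assertions now follow from (5.7). $\square$

## 6. Smoothing parameters

Summing Lemma 1 over the blocks gives, for admissible $\lambda$ and large $n$,

$$\lambda^{2H}\{\|b\|^2+h^{2m}\|b^{(m)}\|^2\}\le C\{\|Xb\|_n^2+\lambda^{2m}\|b^{(m)}\|^2\}. \tag{6.1}$$

The braces on the left contain the squared norm used by Eggermont et al. (2010), but at the larger bandwidth $h$.

**Proof of Theorem 2.** By (3.2) and (6.1), the squared bias is at most $C\lambda^{2m-2H}R^2=Ch^{2m}R^2$. The Sobolev inequality

$$|b(t)|^2\le Ch^{-1}\{\|b\|^2+h^{2m}\|b^{(m)}\|^2\},$$

together with (3.2) and (6.1), bounds the variance at each $t$ by $C\sigma^2/(nh\lambda^{2H})$. This proves both upper bounds.

The bias does not depend on $\sigma$. To bound it from below, take $\sigma^2=\delta n\lambda^{2m}h$ with a fixed $\delta>0$. The smoothing parameter in (4.5) is then a constant multiple of $\lambda$, hence admissible, so the proof of Theorem 1 applies. It shows that the maximal risk of the spline is at least $c\,\delta^{2m/(2m\gamma+1)}h^{2m}$ for large $n$. Its variance is at most $C\delta h^{2m}$, and neither constant depends on $\delta$. Since $2m/(2m\gamma+1)<1$, a small $\delta$ gives the claim. $\square$

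The proof of Theorem 3 uses the sample duplication and projection devices of Nemirovski (2000), and the method of Lepski (1990). What makes them work here is that a strongly undersmoothed spline estimates any few linear functionals of $\beta$ with squared error far below $\mathcal M_n$.

**Proof of Theorem 3.** (a) Let $N=\log n$. With an auxiliary standard normal vector $Z'$, put

$$Y'=Y+\sigma N^{-1}Z',\qquad Y''=Y-\sigma NZ'.$$

These two vectors are independent. Let $\Pi$ be the $L^2$ projection onto the span $\mathcal F$ of $b^1(Y'),\dots,b^D(Y')$.

For $k=1,\dots,n$, let $\tilde b_k$ be the penalized least squares estimator computed from $Y''$ with penalty $(\sigma^2/n)(\|b\|^2+\|b^{(k)}\|^2)$. Put

$$\Gamma_k=\sup_{b\ne0}\frac{\|b\|^2}{n\sigma^{-2}\|Xb\|_n^2+\|b\|^2+\|b^{(k)}\|^2}\le1.$$

This number depends only on the observed design and $\sigma$. Let $\mathcal B_k$ be the closed ball in $\mathcal F$ with center $\Pi\tilde b_k$ and radius $(D\Gamma_k)^{1/2}N^3$. Take the largest $k$ for which $\mathcal B_1\cap\dots\cap\mathcal B_k$ is nonempty, and let $\check\beta$ be the point of least norm in that intersection. Choose $\hat l$ to minimize $\|b^l(Y')-\check\beta\|$.

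Put $\Delta=\|\check\beta-\Pi\beta\|$. For every $l$, the triangle inequality gives $\|b^{\hat l}(Y')-\Pi\beta\|\le\|b^l(Y')-\Pi\beta\|+2\Delta$. Since $\beta-\Pi\beta$ is orthogonal to $\mathcal F$, it follows that

$$\|b^{\hat l}(Y')-\beta\|\le\|b^l(Y')-\beta\|+2\Delta. \tag{6.2}$$

By linearity, the risk of $b^l(Y')$ is at most $1+N^{-2}$ times that of $b^l(Y)$. It remains to bound $\Delta$.

Let $\beta\in\mathcal W(m,R)$ and $k\le m$, so that $\|\beta\|^2+\|\beta^{(k)}\|^2\le C$. By (3.2), the bias of $\tilde b_k$ has norm at most $C\Gamma_k^{1/2}$. Also by (3.2), given $Y'$, each coordinate of $\Pi\tilde b_k$ in an orthonormal basis of $\mathcal F$ is normal with variance at most $(1+N^2)\Gamma_k$.

So, outside an event of probability at most $2mD\exp(-cN^4)$, the point $\Pi\beta$ lies in $\mathcal B_1,\dots,\mathcal B_m$. In that case $\check\beta\in\mathcal B_m$, and $\Delta^2\le4D\Gamma_mN^6$. In all cases $\check\beta\in\mathcal B_1$, so $\mathbb E\Delta^4$ is bounded by a power of $n$. By Cauchy–Schwarz,

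$$\mathbb E\Delta^2\le4D\Gamma_mN^6+O(n^{-4}). \tag{6.3}$$

Let $\lambda$ and $h$ be as in (4.5), so that $n\sigma^{-2}\lambda^{2m}\asymp1/h$. For small $\delta>0$, the sequence $\lambda_1=\lambda^{1+\delta}$ is admissible and satisfies $\lambda_1^{-2m}\le n\sigma^{-2}$. Applying (6.1) with $\lambda_1$ gives

$$\Gamma_m\le C\lambda_1^{2m-2H}=Ch^{2m(1+\delta)}\le n^{-c}\mathcal M_n.$$

Since $D=n^{o(1)}$ and $\mathcal M_n\ge cn^{-2}$, part (a) follows from (6.2) and (6.3).

(b) Consider all integers $1\le k\le N$ and all radii $R'=(1+1/N)^i$ with integer $|i|\le N^2$. For each pair, take a linear estimator whose maximal risk over $\mathcal W(k,R')$ is within a factor $1+1/n$ of the linear minimax risk. Its definition involves only the observed design and $\sigma$. There are $O(N^3)$ such estimators.

Given $m$ and $R$, for large $n$ one of them has $k=m$ and $R\le R'\le(1+1/N)R$. By scaling of the bias, the linear minimax risk at radius $R'$ is at most $(R'/R)^2$ times that at radius $R$. By Theorem 1, this candidate has maximal risk $(1+o(1))\mathcal M_n(m,R)$. Now apply part (a). Averaging the result over $Z'$ removes the randomization and, by Jensen's inequality, does not increase the risk. $\square$

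## 7. Random designs

**Proof of Proposition 1.** In case (a), (D1) follows from Kolmogorov's continuity criterion. In case (b), the theorems of Donsker and Skorokhod give versions that converge uniformly, almost surely. The oscillation bound then follows from the moment assumption and the Borel–Cantelli lemma. Once (D2) is known, (D3) follows from the hypotheses on $\Sigma$. (With an intercept, (D2) forces the first row and column of $\Sigma$ to vanish.)

We turn to (D2). Let $r=\lfloor H\rfloor$. A smooth summand changes $U_{\psi,\lambda}$ by $O(\lambda^{r+1-H})$, so it may be dropped. By polarization, it suffices to fix a vector $w\in\mathbb R^p$ and consider

$$\mathcal D(\psi)=\frac1{|I|}\int_I(U_{\psi,\lambda}w)^2dt-V(\psi)\,w^T\Sigma w.$$

We show below that, for all fixed $a,c,\delta,M>0$,

$$\mathbb P(|\mathcal D(\psi)|>\delta)=O(n^{-M}). \tag{7.1}$$

The bound is uniform over the $\lambda$ and $I$ in (D2), and over filters with support in $[-a,a]$ and total variation at most $a$.

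To see that this suffices, let $\ell_0,\dots,\ell_r$ be the Lagrange polynomials for the nodes $0,\dots,r$, and put $\psi_v=\delta_v-\sum_i\ell_i(v)\delta_i$. Every filter satisfies $\psi=\int\psi_v\,\psi(dv)$. Since $\mathcal D$ is a quadratic form,

$$\mathcal D(\psi)=\frac14\iint\{\mathcal D(\psi_v+\psi_{v'})-\mathcal D(\psi_v-\psi_{v'})\}\,\psi(dv)\psi(dv').$$

So we need only uniform convergence for the filters $\psi_v\pm\psi_{v'}$, with $v,v'$ in a bounded set. Almost surely, the $X_n$ are bounded and Hölder continuous with a fixed exponent and constant $O(n)$. Also $\lambda,|I|\ge1/n$. Hence rounding $v$, $v'$, $\lambda$ and the ends of $I$ to a grid whose mesh is a sufficiently high power of $1/n$ changes $\mathcal D$ by $o(1)$. The grid has polynomially many points. So (7.1), used with $c/2$ in place of $c$, and the Borel–Cantelli lemma give (D2).

*Proof of (7.1) in case (a).* The stationary Gaussian process $s\mapsto U_{\psi,\lambda}(\lambda s)w$ has spectral density

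$$|\hat\psi(\omega)|^2\lambda^{-2H-1}\,w^TF(\omega/\lambda)w\le C\min(1,|\omega|^{2r+2})\,|\omega|^{-2H-1}.$$

The majorant is integrable, so $\mathbb E\mathcal D(\psi)\to0$ uniformly, by dominated convergence. It also lies in $L^\nu$ for some $\nu\in(1,2]$. By the Hausdorff–Young inequality, the covariance function $\varrho$ of the process is bounded in $L^{\nu'}$, where $\nu'<\infty$ is the conjugate exponent. With $W=|I|/\lambda\ge n^c$, Hölder's inequality gives

$$\operatorname{Var}\mathcal D(\psi)\le\frac2W\int_{-W}^W\varrho(s)^2ds\le CW^{-2/\nu'}.$$

Every $L^k$ norm of a centered Gaussian quadratic form is bounded by a constant, depending only on $k$, times its standard deviation. Markov's inequality now gives (7.1).

*Proof of (7.1) in case (b).* Let $\Psi(v)=\psi((v,\infty))$. This function has compact support and bounded variation, and $\int\Psi^2=V(\psi)$. Integration by parts gives

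$$U_{\psi,\lambda}(t)=(n\lambda)^{-1/2}\sum_i\Psi_i\,e_i,$$

where $\Psi_i$ is the average of $\Psi((\cdot-t)/\lambda)$ over $((i-1)/n,i/n]$. Since $n\lambda\ge n^c$, it follows that $\mathbb E\mathcal D(\psi)\to0$ uniformly. By Rosenthal's inequality, every moment of $U_{\psi,\lambda}(t)$ is uniformly bounded.

Cut $I$ into equal pieces with length between $(2a+2)\lambda$ and $(4a+4)\lambda$. The integrals of $(U_{\psi,\lambda}w)^2$ over the odd pieces are independent, and so are those over the even pieces. A second use of Rosenthal's inequality shows that every $L^k$ norm of $\mathcal D(\psi)-\mathbb E\mathcal D(\psi)$ is $O((\lambda/|I|)^{1/2})=O(n^{-c/2})$. This gives (7.1). $\square$
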